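# FAIRRATIO: Batch Selection for Demographic Parity Is PPAD-Complete for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

FairBatch (Roh et al., 2021) seeks a fair model by changing only the composition of the training batches. Its theory covers one sampling ratio and a gap between losses, but it is also applied with several ratios and is evaluated on prediction rates. We determine how far an efficient guarantee can be extended, for logistic regression with one unpenalized intercept per sensitive group. We first show that, for every dataset and target rate, some class ratios yield a converged model that predicts positively at that rate in every group, up to ties. We then prove that finding these ratios and the model is PPAD-complete. This holds for two groups when numbers are encoded in binary. It also holds for an unbounded number of groups when all numbers, including the inverse training tolerance, are polynomially bounded. The problem takes polynomial time with one ratio, or with a fixed number of groups and polynomially bounded numbers. The hardness survives large errors. There are datasets on which some ratios give 99% accuracy and exact equalized odds, yet it is PPAD-hard to reach a converged model with accuracy above 51% and disparity below 99%, provided that every group keeps a non-negligible share of the batch.

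## 1 Introduction

Resampling is an attractive way to reduce discrimination because it leaves the learner untouched. FairBatch (Roh et al., 2021) casts it as bilevel optimization, where an outer loop sets the batch composition and an inner loop trains the model. For one sampling ratio, Roh et al. show that the loss disparity is quasi-convex, which justifies a sign update.

FairBatch is also used beyond this guarantee. For demographic parity, it keeps a ratio of positive to negative examples in each group, and raises that ratio when the group should receive more positive predictions. Its experiments mostly train logistic regression and report disparities in prediction rates. This leaves two questions. Do suitable ratios always exist? If so, can any update rule find them efficiently?

We answer the first question positively for logistic regression with group intercepts (Theorem 1). Any common rate of positive predictions can be reached, up to ties, without changing the groups' shares of the batch.

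Our main result answers the second question negatively, unless PPAD is solvable in polynomial time (Theorem 2). Two groups suffice. Tuning two class ratios of an unregularized logistic regression is therefore as hard as computing a Nash equilibrium of a bimatrix game. The two-group instances need exponential precision, and Theorem 1 shows that this is unavoidable. With many groups, polynomial precision is enough for hardness.

We also rule out weak approximations (Theorem 3). This bound covers equalized odds and lets the algorithm choose all group and label proportions, subject to a minimum share per group. All of our lower bounds are worst-case statements about converged models. They apply whether the algorithm trains once or many times, and even if it inspects all of the data.

Section 2 defines the problem, Sections 3 and 4 state the results, and Section 5 discusses earlier work. The appendix contains the proofs.

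## 2 Bilevel Optimization for Prediction Rates

**Preliminaries** A dataset consists of examples $(x_i,y_i,z_i)$ with $x_i\in\mathbb Q^m$, label $y_i\in\{0,1\}$, and group $z_i\in\{1,\dots,k\}$. A *cell* is the set of examples with a given label and group. We assume that no cell is empty.

A model $(w,b)\in\mathbb R^m\times\mathbb R^k$ assigns the score $s_i=\langle w,x_i\rangle+b_{z_i}$ and predicts 1 when $s_i>0$. For two groups, this amounts to including the sensitive attribute as a feature. Write
$$\ell(t)=\ln(1+e^{-t}),\qquad \psi(t)=-\ell'(t)=\frac1{1+e^t},\qquad X=\max\{1,\max_i\|x_i\|_2\}.$$
Let $L_{1,z}$ be the mean of $\ell(s_i)$ over the positive examples of group $z$, and let $L_{0,z}$ be the mean of $\ell(-s_i)$ over its negative examples.

A batch composition consists of positive *shares* $p_z$ summing to 1 and *class ratios* $\lambda_z\in[0,1]$. Its expected training objective is
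$$L_{p,\lambda}(w,b)=\sum_z p_z\big[\lambda_zL_{1,z}+(1-\lambda_z)L_{0,z}\big]+\frac\rho2\|w\|_2^2. \tag{1}$$
A model is *$\tau$-trained* if $\|\nabla L_{p,\lambda}(w,b)\|_\infty\le\tau$. This is what we mean by converged.

**Problem Definition** Suppose first that there are no features. Training then gives $b_z=\ln(\lambda_z/(1-\lambda_z))$, so each ratio moves only its own group's scores. With features, a ratio also moves the shared vector $w$, and the ratios must be chosen jointly.

An instance of FAIRRATIO consists of a dataset, shares $p$, a penalty $\rho\in[0,1]$, a target $\theta\in(0,1)$, and a tolerance $\tau\in(0,1)$, all rational. The task is to output rational class ratios and a rational $\tau$-trained model such that
$$\#\{i\in I_z:s_i>0\}\ \le\ \theta|I_z|\ \le\ \#\{i\in I_z:s_i\ge0\}\qquad\text{for every }z, \tag{2}$$
where $I_z$ is the set of examples in group $z$. Under (2), randomizing on the examples with score zero gives every group a positive rate of exactly $\theta$.

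## 3 FAIRRATIO

### 3.1 Existence and Algorithms

For any $w$, sorting the scores gives intercepts $\beta(w)$ that satisfy (2). We need ratios under which training selects those intercepts by itself. The next lemma turns this requirement into a fixed-point equation.

**Lemma 1.** *Let $0<\rho\le1$ and $T=X^2/\rho$. Let $\beta:\mathbb R^m\to\mathbb R^k$ have $X$-Lipschitz coordinates and $\beta(0)=0$. Let $w_\lambda$ be the $w$-part of a minimizer of $L_{p,\lambda}$ over $\mathbb R^m\times[-T-1,T+1]^k$, and put*
$$\Delta(\lambda)=\nabla_bL_{p,\lambda}(w_\lambda,\beta(w_\lambda)).$$

1. *The map $\lambda\mapsto\lambda+\Delta(\lambda)$ sends $[0,1]^k$ into itself. Moreover, $\Delta_z>0$ when $\lambda_z=0$, and $\Delta_z<0$ when $\lambda_z=1$.*
2. *$\|\Delta(\lambda)-\Delta(\lambda')\|_1\le4T\|\lambda-\lambda'\|_\infty^{1/2}$.*
3. *$\|\nabla L_{p,\lambda}(w_\lambda,\beta(w_\lambda))\|_2^2\le12X^2T\|\Delta(\lambda)\|_1$.*

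**Theorem 1.** *Every instance of FAIRRATIO has a solution, and the problem is in PPAD. If $\rho>0$, the exact minimizer of (1) satisfies (2) for some $\lambda\in(0,1)^k$. The problem is solvable in polynomial time when $k=1$. In general, it is solvable in time $(2X/\tau)^{O(k)}$ times a polynomial in the input length.*

Both proofs are in Appendix A.1.

### 3.2 Lower Bound

The efficient cases of Theorem 1 extend neither to a second ratio at arbitrary precision nor to many groups at polynomial precision.

**Theorem 2.** *Fix any rational $\theta\in(0,1)$ and $\rho\in[0,1]$. FAIRRATIO with equal shares is PPAD-complete in each of the following regimes:*

* *(A) There are two groups, and numbers are encoded in binary.*
* *(B) The number of groups is unbounded, and the numerators and denominators of all features and of $\tau$ are bounded by a polynomial in the number of examples.*

The proof makes logistic regression evaluate a circuit and feed its output back to its input.

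A *ReLU circuit* has inputs $v,u_1,\dots,u_k$ at depth 0 and gates $g_1,\dots,g_N$ at depths between 1 and $D$. Gate $j$ computes $\max\{0,\Lambda_j\}$, where $\Lambda_j$ is a rational linear form in nodes of smaller depth. The coefficients of each form have $\ell_1$-norm at most $W\ge1$. When $v=1$, designated gates $g_{o(1)},\dots,g_{o(k)}$ compute a map $F:\mathbb R^k\to[0,1]^k$. For any $v>0$ they compute $vF(u/v)$.

**Lemma 2 (Simulation).** *Given a ReLU circuit and rationals $\zeta,\delta,p_0\in(0,1/2]$, one can construct a dataset with $k$ groups and cells of equal size, together with numbers $\tau,\eta\in(0,1)$. The time is polynomial in the input length and $1/\delta$. The model coordinates are $w=(v,u,g)$, and the following hold.*

1. *At least a $1-\delta/2$ fraction of each cell, called its bulk, has score $b_z+(2y-1)\eta v$.*
2. *Let $0\le\rho\le\tau$, $\min_zp_z\ge p_0$, and $\lambda\in[0,1]^k$. If a $\tau$-trained model satisfies*
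$$|b_z|\le\eta|v|\quad\text{for all }z, \tag{3}$$
*then $1<v<4$ and $\|F(u/v)-u/v\|_\infty\le\zeta$.*
3. *For every such $\rho$ and $p$, some $\lambda$ has an exact minimizer that classifies all bulk examples correctly and has the same true and false positive rates in all groups.*

If (3) fails for a group, almost everyone in that group receives the same prediction. Every converged model that avoids this outcome therefore reveals an approximate fixed point of $F$.

The difficulty in proving Lemma 2 is that an example which reads a coordinate also pulls on it. Deeper gates must be held more weakly, so that they do not disturb earlier ones. The output is then so weakly held that it can be read only with a tiny coefficient $\varepsilon$. Yet its effect on the intercept must outweigh the direct effect of the class ratio.

Two gadgets resolve this conflict. A *sensor* uses the almost linear part of the logistic loss, so that a change of order $\eta\ll\varepsilon$ in $\lambda_z$ sweeps $u_z$ through its whole range. A *relay* reads the output through oppositely labeled examples. Their pulls cancel to first order, leaving a disturbance of order $\varepsilon^2$. Appendices A.2–A.4 give the construction and proofs.

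## 4 Extensions to Other Measures and to Approximate Fairness

**Equal Opportunity** Taking $I_z$ in (2) to be the positive examples of group $z$ asks for a common true positive rate $\theta$. Theorems 1 and 2 hold for this version, and their proofs cover both choices of $I_z$.

**Equalized Odds and Approximate Parity** We now drop the prescribed rate and let the algorithm choose the shares too. The *DP gap* is the largest difference between two groups' positive prediction rates. The *ED gap* is the largest difference between two groups' true positive rates or false positive rates. All rates refer to the training set.

**Theorem 3.** *Fix a rational $\delta\in(0,1/10)$ and let $\rho=0$. In each of regimes (A) and (B), there is a family of datasets and tolerances with these properties.*

1. *With equal shares, some class ratios give an exact minimizer with accuracy at least $1-\delta$ and with zero DP and ED gaps.*
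2. *It is PPAD-hard to find shares $p_z\ge\delta/k$, class ratios, and a $\tau$-trained model that has accuracy above $1/2+\delta$ and has either DP gap below $1/2-\delta$ or ED gap below $1-\delta$.*

*In regime (A), there is also a family for which both statements hold with the DP gap omitted, and on which unweighted training has accuracy at least $1-\delta$ and ED gap at least $1-\delta$.*

The constants for equalized odds are best possible. No gap exceeds 1, and sampling only positive examples leads to a constant classifier with zero gap and accuracy $1/2$ on these datasets. In the last family, accuracy alone and fairness alone are both easy to obtain. The proof is in Appendix A.5.

## 5 Related Work

**Batch Selection and Reweighting** The closest work is Roh et al. (2021). Its guarantee concerns a single loss gap and is consistent with our results. Kamiran & Calders (2011) and Jiang & Nachum (2020) also weight examples by group and label. Zeng et al. (2024) show that resampling the cells yields fair Bayes-optimal classifiers when the learner is itself Bayes-optimal. Theorem 1 gives existence for logistic regression on arbitrary data, without an optimality claim. Tanji et al. (2026) tune group weights for fairness metrics by bilevel optimization.

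**Hardness of Model Fairness** Agarwal et al. (2018) obtain fair randomized classifiers using an oracle for cost-sensitive classification. Cotter et al. (2019) observe that training on a surrogate while monitoring true rates is a non-zero-sum game. They cite the PPAD-completeness of general games as a reason to seek a weaker equilibrium. We prove that the difficulty is present in two-group logistic regression itself. Woodworth et al. (2017) prove conditional hardness of competing with the best fair linear predictor. FAIRRATIO has no accuracy requirement, and post-processing (Hardt et al., 2016) meets (2) immediately. Its hardness comes from having to act through the batch composition.

**Fixed Points and Bilevel Optimization** We reduce from problems of Mehta (2014) and Deligkas et al. (2022). Evaluating a circuit through an optimization problem with hierarchically scaled costs is an idea from Mehta (2014), which Fearnley et al. (2024) develop for quadratic programs. Our gates adapt that idea. The sensor and relay are what make it work for the logistic loss with free intercepts and nonnegative cell weights. Related hardness results concern bilevel linear programs with one outer variable (Sugishita & Carvalho, 2025) and performative prediction (Anagnostides et al., 2026).

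## 6 Conclusion

For logistic regression with group intercepts, class ratios can always produce demographic parity at a prescribed rate, up to ties. Finding them with a converged model is PPAD-complete, either for two groups at high precision or for many groups at polynomial precision. A general efficient guarantee for FairBatch on prediction rates is thus impossible unless PPAD is solvable in polynomial time. Our hard datasets place most examples close to the decision boundary. The results leave room for guarantees under distributional assumptions, and they do not address early stopping or weights that vary within a cell.

## References

A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. A reductions approach to fair classification. *ICML*, 2018.

I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

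A. Cotter, H. Jiang, and K. Sridharan. Two-player games for efficient non-convex constrained optimization. *ALT*, 2019.

A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.

K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 2010.

J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

H. Jiang and O. Nachum. Identifying and correcting label bias in machine learning. *AISTATS*, 2020.

F. Kamiran and T. Calders. Data preprocessing techniques for classification without discrimination. *Knowl. Inf. Syst.*, 2011.

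R. Mehta. Constant rank bimatrix games are PPAD-hard. *STOC*, 2014. arXiv:1402.3350.

C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. Syst. Sci.*, 1994.

Y. Roh, K. Lee, S. E. Whang, and C. Suh. FairBatch: Batch selection for model fairness. *ICLR*, 2021.

N. Sugishita and M. Carvalho. Complexity of bilevel linear programming with a single upper-level variable. Preprint, 2025.

S. Tanji, S. Vaiter, and Y. Laguel. Fairness-informed Pareto optimization: An efficient bilevel framework. arXiv:2601.13448, 2026.

B. Woodworth, S. Gunasekar, M. Ohannessian, and N. Srebro. Learning non-discriminatory predictors. *COLT*, 2017.

X. Zeng, K. Jiang, G. Cheng, and E. Dobriban. Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817, 2024.

## A Appendix

Appendix A.1 proves the upper bounds. Appendices A.2 and A.3 prove Lemma 2, from which Appendices A.4 and A.5 derive the lower bounds.

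### A.1 Proofs for Lemma 1 and Theorem 1

*Proof of Lemma 1.* Write $L_\lambda=L_{p,\lambda}$, and let $(w_\lambda,b_\lambda)$ be a constrained minimizer. Since $L_\lambda-\frac\rho2\|w\|_2^2$ is convex, every feasible $(w,b)$ satisfies
$$L_\lambda(w,b)\ge L_\lambda(w_\lambda,b_\lambda)+\tfrac\rho2\|w-w_\lambda\|_2^2. \tag{4}$$
Thus $w_\lambda$ is unique. Stationarity in $w$ gives $\|w_\lambda\|_2\le X/\rho$, so $|\beta_z(w_\lambda)|\le T$.

**Part 1.** We have $\Delta_z=p_z[(1-\lambda_z)M_{0,z}-\lambda_zM_{1,z}]$. Here $M_{0,z}$ is the mean of $\psi(-s_i)$ over the negative cell and $M_{1,z}$ is the mean of $\psi(s_i)$ over the positive cell. Both lie in $(0,1)$, which gives $-\lambda_z\le\Delta_z\le1-\lambda_z$ and the strict signs.

**Part 2.** Let $h=\|\lambda-\lambda'\|_\infty$. At either constrained minimizer, scores have magnitude at most $3T$ and losses lie in $[0,4T]$. So $L_\lambda$ and $L_{\lambda'}$ differ by at most $4Th$ at both points. By (4), $\frac\rho2\|w_\lambda-w_{\lambda'}\|_2^2\le8Th$.

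The scores of $(w,\beta(w))$ are $2X$-Lipschitz in $w$, and $\psi$ is $\frac14$-Lipschitz. Hence
$$\|\Delta(\lambda)-\Delta(\lambda')\|_1\le2h+\tfrac X2\cdot4\sqrt{Th/\rho}\le4T\sqrt h.$$

**Part 3.** By convexity in $b$, the value at $(w_\lambda,\beta(w_\lambda))$ exceeds the constrained minimum by at most $3T\|\Delta\|_1$. The Hessian of $L_\lambda$ has norm at most $(X^2+1)/4+\rho\le2X^2$. A gradient step of size $1/(2X^2)$ from this point moves each intercept by at most $1/2$, so it stays feasible. It lowers the value by at least $\|\nabla L_\lambda\|_2^2/(4X^2)$, and the claim follows. ∎

*Proof of Theorem 1.* Let $-\beta_z(w)$ be the $\lceil\theta|I_z|\rceil$-th largest value of $\langle w,x_i\rangle$ over $i\in I_z$. This $\beta$ meets the hypotheses of Lemma 1, and $(w,\beta(w))$ always satisfies (2). For $\rho>0$, Brouwer's theorem gives a zero of $\Delta$. It lies in $(0,1)^k$ by Part 1 and gives an exact minimizer by Part 3.

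For computation, replace $\rho$ by $\rho'=\max\{\rho,\tau^2/8\}$. Comparison with the zero model gives $\rho'\|w_\lambda\|_2^2\le2$. The replacement therefore changes the gradient at $w_\lambda$ by at most $\tau/2$. By Part 3, it suffices to find $\lambda$ with
$$\|\Delta(\lambda)\|_1\le\sigma:=\tau^2/(200X^2T).$$
The original gradient at $(w_\lambda,\beta(w_\lambda))$ then has norm at most $3\tau/4$. We output $(w,\beta(w))$ for a sufficiently close rational approximation $w$ of $w_\lambda$.

The ellipsoid method (Grötschel et al., 1988), together with (4), approximates $w_\lambda$ and $\Delta(\lambda)$ in time polynomial in the input length and the number of requested bits. This has three consequences.

* The map $\lambda+\Delta(\lambda)$ is an efficiently approximable self-map of the cube, with the modulus of continuity in Part 2. Finding a point that such a map moves by at most a given tolerance is in PPAD (Papadimitriou, 1994; Etessami & Yannakakis, 2010).
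* A grid of spacing $(\sigma/8T)^2$ contains a point with $\|\Delta\|_1\le\sigma/2$. This grid has $(2X/\tau)^{O(k)}$ points.
* For $k=1$, we have $\Delta(0)>0>\Delta(1)$. Bisect using estimates accurate to $\sigma/4$, and stop when an estimate has magnitude at most $\sigma/2$. Until then every sign is correct, so by Part 2 the search stops within $O(\log(T/\sigma))$ steps. ∎

### A.2 The Dataset

**Parameters** Let $R$ be the least integer that is at least
$$\max\{R_0,\ (2NW)^D,\ k,\ 1/\zeta,\ 1/\delta,\ 1/p_0\},$$
and let $H=R^q$. We choose a sufficiently large absolute integer $q$, and then a sufficiently large absolute constant $R_0$. Put
$$E_d=H^{-2(D+4+d)},\qquad \eta=E_0,\qquad \varepsilon=H^{-(2D+6)},\qquad S=\lceil\log_2(1/\eta)\rceil+10.$$
These satisfy
$$\eta=\varepsilon H^{-2},\qquad E_{d+1}=E_dH^{-2},\qquad \varepsilon^2=E_DH^{-4}. \tag{5}$$
Give the coordinate $v$ the scale $c_v=1$. Give every other coordinate $w_i$ of depth $d$ the scale $c_i=\sqrt{E_d}$.

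**Examples** A *pair* $(a,r)$ consists of a positive example with score $a+r$ and a negative example with score $a-r$. Below, $a-b_z$ and $r$ are linear in $w$, so these scores specify the feature vectors. Group $z$ contains the following pairs.

| Type | Number of pairs | $a$ | $r$ |
|---|---|---|---|
| bulk | $n_0$ | $b_z$ | $\eta v$ |
| relay | $10S$ | $b_z+\varepsilon(g_{o(z)}-u_z)$ | $v$ |
| sensor | 1 | $b_z+u_z$ | $-Sv$ |
| gate | one for each $j$ | $b_z$ | $(g_j-\Lambda_j)/\varepsilon$ |
| spring | one for each coordinate $w_i$ and sign | $b_z$ | $\pm c_iw_i$ |

Here $g_j$ is a free model coordinate, and $\Lambda_j$ is evaluated on model coordinates.

There are $n_1=10S+3N+2k+3$ non-bulk pairs per group. Set
$$n=\lceil2n_1/\delta\rceil,\qquad n_0=n-n_1,\qquad \tau=\varepsilon^2/n.$$
Each cell has $n$ examples, and Part 1 of Lemma 2 holds. Since $S=O(D\log R)$, the construction takes polynomial time. Since $D\le\log_2R$, a large $R_0$ ensures $S\le R$ and $n\le37R^2$.

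**Notation** We write $\tilde O(t)$ for a quantity of magnitude at most $CR^Ct$, where $C$ is an absolute constant independent of $q$. By the choice of $q$, each of the finitely many $\tilde O(H^{-2})$ bounds below is smaller than $\zeta$ and than any absolute constant we need.

### A.3 Proof for Lemma 2

Let $J=nL_{p,\lambda}$ and $\mu_z=2\lambda_z-1$. A pair in group $z$ contributes $p_z$ times
$$\lambda_z\ell(r+a)+(1-\lambda_z)\ell(r-a)$$
to $J$. The negative derivatives of this expression in $r$ and in $a$ are, respectively,
$$Q=\lambda_z\psi(r+a)+(1-\lambda_z)\psi(r-a),\qquad P=\mu_zA-aB. \tag{6}$$
Here $A=\frac12[\psi(r+a)+\psi(r-a)]$, and $B$ is the mean of $|\psi'|$ on $[r-|a|,r+|a|]$. We have $A,Q\in(0,1)$ and $B\in(0,\frac14]$. Also $A\ge\frac12$ when $r\le0$. Superscripts will indicate the type of a pair.

To prove Part 2, fix a $\tau$-trained model satisfying (3). Then $\|\nabla J\|_\infty\le\varepsilon^2$. Let $Y=\max\{1,\|w\|_\infty\}$.

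**Step 1 (A first bound on the model).** Since $\ell(t)\ge\max\{0,-t\}$, the springs of $w_i$ contribute at least $c_i|w_i|-\eta|v|$ to $J$. Convexity gives $J(w,b)\le J(0)+\langle\nabla J(w,b),(w,b)\rangle$, and $J(0)=n\ln2$. Therefore
$$\sum_ic_i|w_i|\le n+\varepsilon^2\|w\|_1+(1+2k+N)\eta|v|.$$
Each of the last two terms is at most a quarter of the left side. Hence $\sum_ic_i|w_i|\le2n$, and by (5),
$$|v|\le2n,\qquad b_z=\tilde O(\eta),\qquad \varepsilon Y=\tilde O(H^{-2}). \tag{7}$$
In particular, $|b_z|\le1$.

**Step 2 (Stationarity equations).** The springs contribute $K_iw_i$ to $\partial J/\partial w_i$. By (6), $K_i$ is $2c_i^2$ times a weighted average of means of $|\psi'|$ over intervals with centers $\pm b_z$ and radius $c_i|w_i|\le2n$.

If the radius is at most 1, such a mean exceeds $0.1$. Otherwise the interval contains $[0,1]$ or $[-1,0]$, so the mean is at least $0.2/(4n)$. Thus
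$$c_i^2/(10n)\le K_i\le c_i^2/2.$$

Let $\Lambda_{j,i}$ be the coefficient of coordinate $i$ in $\Lambda_j$, and define
$$f_j=\varepsilon^{-1}\sum_zp_zQ_z^{\mathrm{gate}\,j}>0,\qquad h_z=10S\varepsilon p_zP_z^{\mathrm{rel}}.$$
The ridge term contributes at most $n\rho Y\le\varepsilon^2Y$ to each derivative. Stationarity in $g_j$, $u_z$, $v$ and $b_z$ gives the following equations, each up to an error $\tilde O(\varepsilon^2Y)$:
$$K_{g_j}g_j=f_j-\sum_l\Lambda_{l,g_j}f_l+\sum_{z:o(z)=j}h_z, \tag{8}$$
$$K_{u_z}u_z=p_zP_z^{\mathrm{sen}}-h_z-\sum_l\Lambda_{l,u_z}f_l, \tag{9}$$
$$K_vv=\sum_zp_z\big(n_0\eta Q_z^{\mathrm{bulk}}+10SQ_z^{\mathrm{rel}}-SQ_z^{\mathrm{sen}}\big)-\sum_l\Lambda_{l,v}f_l, \tag{10}$$
$$0=\sum_{\text{pairs of group }z}P. \tag{11}$$
In (11) we divided by $p_z\ge1/R$.

**Step 3 (The relay barely pulls on the circuit).** Let $h=\max_z|h_z|$. Let $f^{(d)}$ be the largest $f_j$ over gates of depth at least $d$, or 0 if there are none. Only deeper gates occur in the first sum of (8), so
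$$f^{(d)}\le E_dY+NWf^{(d+1)}+\tilde O(h+\varepsilon^2Y).$$
Unrolling this recurrence costs a factor of at most $D(NW)^D\le R$. Using (9) as well, we obtain
$$f^{(d)}=\tilde O(E_dY+h)\quad(1\le d\le D),\qquad P_z^{\mathrm{sen}}=\tilde O(\eta Y+h). \tag{12}$$

Let $\bar A_z$ be the sum of $A$ over the non-sensor pairs of group $z$. A bulk pair has $A\ge1/3$ by (7), so $1/3\le\bar A_z\le n$. Substituting (6) for these pairs in (11) gives
$$\mu_z\bar A_z=10SB_z^{\mathrm{rel}}\varepsilon(g_{o(z)}-u_z)+\tilde O(\eta Y+h). \tag{13}$$
Thus $\mu_z=\tilde O(\varepsilon Y+h)$.

Applying (6) to the relay now gives $h=\tilde O(\varepsilon^2Y)+\tilde O(\varepsilon h)$. The last term is at most $h/2$, so
$$h=\tilde O(\varepsilon^2Y),\qquad \mu_z=\tilde O(\varepsilon Y)=\tilde O(H^{-2}). \tag{14}$$
We may therefore drop $h$ from (12) and (13).

**Step 4 (The gates compute the circuit).** Let gate $j$ have depth $d$, and put $r_j=(g_j-\Lambda_j)/\varepsilon$. By (12) and (14), the terms on the right of (8) other than $f_j$ are $\tilde O(E_dY/H^2)$. Hence
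$$g_j=f_j/K_{g_j}+\tilde O(Y/H^2). \tag{15}$$
Since $|b_z|\le1$, we also have
$$\psi(r_j+1)\le\varepsilon f_j\le\psi(r_j-1).$$

By (7) and (12), $f_j\le1$. As $\varepsilon<\psi(1)$, this forces $r_j>0$, that is, $g_j>\Lambda_j$. Equation (15) also gives $g_j\ge-\tilde O(Y/H^2)$.

For an upper bound, suppose that $g_j\ge\Lambda_j+H^{-2}$. Then $r_j\ge\varepsilon^{-1/2}$, so
$$f_j\le\varepsilon^{-1}\exp(1-\varepsilon^{-1/2})\le\varepsilon^2,$$
and (15) gives $g_j=\tilde O(Y/H^2)$. In all cases,
$$g_j=\max\{0,\Lambda_j\}+\tilde O(Y/H^2).$$

Let $\hat g$ be the exact gate values on input $(v,u)$. Propagating these errors through the circuit multiplies them by at most $DW^D\le R$. Also $\|\hat g\|_\infty\le W^D\max\{|v|,\|u\|_\infty\}$. Therefore
$$\|g-\hat g\|_\infty=\tilde O(Y/H^2),\qquad Y=\tilde O(1+\|u\|_\infty). \tag{16}$$

**Step 5 (The coordinate $v$ lies between 1 and 4).** The spring term $K_vv$ is an average of differences of two values of $Q$, so its magnitude is at most 1. The bulk, gate and error terms in (10) are $\tilde O(H^{-2})$. Since $S\ge10$,
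$$\Big|\sum_zp_z\big(10Q_z^{\mathrm{rel}}-Q_z^{\mathrm{sen}}\big)\Big|\le0.2. \tag{17}$$
By (7), every relay has $|a|\le0.1$.

If $v\le1$, each expression in parentheses in (17) is at least $10\psi(1.1)-1>1$, a contradiction.

If $v\ge4$, the sensor has $r<0$, so (14) gives $Q_z^{\mathrm{sen}}\ge\min\{\lambda_z,1-\lambda_z\}\ge0.49$. Each expression is then at most $10\psi(3.9)-0.49<-0.29$, again a contradiction.

Thus $1<v<4$. It follows that
$$\hat g_{o(z)}=vF_z(u/v)\in[0,4],\qquad A_z^{\mathrm{sen}}\ge\tfrac12,\qquad 10SB_z^{\mathrm{rel}}\ge100|\psi'(4.1)|\ge1. \tag{18}$$

**Step 6 (The output equals the input).** Equations (6), (7) and (12) give
$$\mu_zA_z^{\mathrm{sen}}=B_z^{\mathrm{sen}}u_z+\tilde O(\eta Y).$$
Substitute this into (13), divide by $10SB_z^{\mathrm{rel}}\varepsilon$, and use (5), (16) and (18). The result is
$$(1+\kappa_z)u_z=vF_z(u/v)+\tilde O(Y/H^2), \tag{19}$$
where
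$$0\le\kappa_z:=\frac{\bar A_zB_z^{\mathrm{sen}}}{10SB_z^{\mathrm{rel}}A_z^{\mathrm{sen}}\varepsilon}\le\frac{2nB_z^{\mathrm{sen}}}{\varepsilon}.$$
Because $\kappa_z\ge0$, we obtain $\|u\|_\infty\le4+\tilde O((1+\|u\|_\infty)/H^2)$. Hence $\|u\|_\infty\le5$ and $Y=\tilde O(1)$.

The sensor therefore has $|a|\le6$ and $r<-S$. So $B_z^{\mathrm{sen}}\le e^{6-S}\le\eta$, and $\kappa_z\le2n/H^2$. Now (19) gives $\|u/v-F(u/v)\|_\infty=\tilde O(H^{-2})\le\zeta$. This proves Part 2.

**Step 7 (A fair and accurate solution).** For $0<\rho\le\tau$, apply Lemma 1 with $\beta\equiv0$ and Brouwer's theorem. This gives ratios whose exact minimizer has $b=0$. For $\rho=0$, take such solutions along a sequence of penalties tending to 0. Step 1 bounds them uniformly. A subsequence of the ratios and models thus converges to ratios and an unpenalized stationary model with $b=0$, which is a minimizer by convexity.

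In both cases (3) holds, so Steps 1–6 apply. The bulk is classified correctly because $v>1$. Corresponding gate and spring examples have identical scores in all groups. Every relay example is classified correctly because $|a|\le0.1<v$. Every sensor example is misclassified because $|u_z|\le5<Sv$. All groups thus have the same true and false positive rates, which proves Part 3. ∎

### A.4 Proof for Theorem 2

Membership in PPAD is part of Theorem 1. For hardness, first let $\rho=0$. Apply Lemma 2 with $p_0=1/k$ and a constant $\delta<\min\{\theta,1-\theta\}$.

If $b_z>\eta|v|$, more than a $\theta$ fraction of $I_z$ has positive score. If $b_z<-\eta|v|$, less than a $\theta$ fraction has nonnegative score. So every solution satisfies (3) and yields a $\zeta$-approximate fixed point of $F$.

Let $\operatorname{clip}(t)=\max\{0,t\}-\max\{0,t-1\}$, applied coordinatewise. We take $F=G\circ\operatorname{clip}$ for a map $G:[0,1]^k\to[0,1]^k$. Then $\xi=\operatorname{clip}(u/v)$ satisfies $\|G(\xi)-\xi\|_\infty\le\zeta$. It remains to choose $G$ and $\zeta$.

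**Regime (A)** Mehta (2014, Theorem 14) proves that it is PPAD-hard to find an exact fixed point of a map $G:[0,1]^2\to[0,1]^2$ given by a circuit with maxima, sums, rational constants, and multiplication by rational constants.

Use $\max\{s,t\}=s+\max\{0,t-s\}$, multiply the additive constants by $v$, and pass each output through a final ReLU. This gives a ReLU circuit for $F$ whose size and coefficient bit lengths are polynomial.

An approximate fixed point $\xi$ can be rounded to an exact one. Record which gates are active at $\xi$. On the polytope where that pattern holds with weak inequalities, $G$ is affine. Minimizing $\|G(\xi')-\xi'\|_\infty$ over this polytope is a linear program whose size is polynomial, uniformly over patterns. Its optimum is therefore either 0 or at least $2^{-\nu}$, for a polynomially bounded $\nu$. With $\zeta=2^{-\nu-1}$ the optimum is 0, and solving the program gives an exact fixed point.

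**Regime (B)** We use PURE-CIRCUIT, which is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). It has $k$ nodes, each the output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ subject to two kinds of gates.

* A NOR gate must output 1 if both inputs are 0, and must output 0 if either input is 1.
* A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

For a NOR gate with inputs $i,j$, let the output coordinate of $G$ be $\operatorname{clip}(2-4\xi_i-4\xi_j)$. For a PURIFY gate with input $i$, let the output coordinates be $\operatorname{clip}(8\xi_i-1)$ and $\operatorname{clip}(8\xi_i-5)$.

Take $\zeta=0.1$. Decode values at most $0.1$ as 0, values at least $0.9$ as 1, and all others as $\bot$. Whenever a gate prescribes an output bit, the corresponding coordinate of $G(\xi)$ equals that bit, so it is decoded correctly. For PURIFY, the first coordinate equals 1 if $\xi_i\ge1/2$, and the second equals 0 if $\xi_i\le1/2$. The decoded assignment is thus a solution.

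This circuit has $O(k)$ gates, integer coefficients, and bounded $D$ and $W$. Hence $R$, and all numerators and denominators in Appendix A.2, are polynomial in $k$.

**Other Penalties** Given $\rho\in(0,1]$, multiply all features by the integer $1/\tau$. Multiplying the $w$-part of a solution by $1/\tau$ gives a model for the original features with the same scores. It is $\tau$-trained for the penalty $\rho\tau^2\le\tau$, which Lemma 2 permits. ∎

### A.5 Proof for Theorem 3

Use the circuits of Appendix A.4 with $p_0=\delta/k$. Statement 1 follows from Part 3 of Lemma 2, since all cells have equal size.

For Statement 2, it suffices to show that every model meeting the requirements satisfies (3). Suppose that $b_z>\eta|v|$ for some $z$; the opposite case is symmetric. Then both bulks of group $z$ are predicted positive.

If all bulk examples in all groups are predicted positive, the accuracy is at most $1/2+\delta/4$, because half of all examples are negative. Otherwise, the bulk of some cell $(y,z')$ is predicted negative. Comparing it with cell $(y,z)$ gives an ED gap of at least $1-\delta$. Moreover, group $z$ has positive rate at least $1-\delta/2$, while group $z'$ has positive rate at most $1/2+\delta/4$. The DP gap is thus at least $1/2-\delta$. Both cases violate the requirements.

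For the last family, take the two-group dataset and let $t=\lceil2/\delta\rceil$. Replace each positive example of group 1, and each negative example of group 2, by $t$ copies. This changes neither (1) nor the ED gap, and half of all examples are still negative. Both arguments for equalized odds therefore still apply.

Unweighted training now corresponds to equal shares and $\lambda=(\frac t{t+1},\frac1{t+1})$. On the set where $J\le n$, the bulk and spring losses give
$$|b_z|\le\eta|v|+4(t+1),\qquad c_i|w_i|\le n+\max_z|b_z|.$$
So a minimizer exists, and it has $|v|=\tilde O(1)$ and $2\eta|v|\le0.01$.

Suppose that this minimizer has $b_1\le\eta|v|$. Since $\lambda_1\ge0.95$, every bulk pair of group 1 has
$$P=\lambda_1\psi(r+a)-(1-\lambda_1)\psi(r-a)\ge0.95\,\psi(0.01)-0.05>0.4.$$
The other pairs make up at most 5% of the group's $n$ pairs, and each has $P\ge-1$. The sum of $P$ over the group is then positive, which contradicts stationarity in $b_1$. Hence $b_1>\eta|v|$, and by symmetry $b_2<-\eta|v|$.

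The bulk of group 1 is thus predicted positive, and the bulk of group 2 is predicted negative. The accuracy is at least $(1-\delta/2)\frac t{t+1}\ge1-\delta$, and the ED gap is at least $1-\delta$. ∎
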